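# Separate Selling Can Be Optimal in Dominant Strategies without Being Bayesian Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist sells $m\ge2$ items to $n\ge2$ additive buyers, and all $nm$ values are independent. Let $\mathrm{BRev}\ge\mathrm{DRev}\ge\mathrm{SRev}$ be the optimal revenues of Bayesian auctions, dominant-strategy auctions and separate selling. For identical buyers with finite supports, under mild conditions, $\mathrm{DRev}=\mathrm{SRev}$ implies $\mathrm{BRev}=\mathrm{SRev}$ [Zuo, 2017; Mikami, 2026]. Zuo proposed extensions to non-identical and to continuous distributions. We show that the implication fails for non-identical buyers, with finite supports and with smooth densities.

The main tool is a rigidity estimate for randomized dominant-strategy auctions. It applies when two buyers are traded off at very different rates on two items, and it shows that linking the items costs more virtual welfare than bundling can recover.

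Call an instance *competitive* if separate selling gives every item to every buyer with positive probability. Call it *smooth* if every value has a positive $C^1$ density on a compact interval. Our results are the following.

1. For all $n,m\ge2$ there is a competitive instance with $\mathrm{DRev}=\mathrm{SRev}<\mathrm{BRev}$ in which every support contains $0$ and has at most three points.
2. For $n=m=2$, the same relation holds on a nonempty $C^1$-open set of competitive smooth instances. There, separate Myerson auctions are exactly optimal among all randomized dominant-strategy auctions.
3. No other market size has such an open set. For all other $n,m\ge2$, the equality $\mathrm{DRev}=\mathrm{SRev}$ is nowhere dense among competitive smooth instances.

## 1 Introduction

Corollary 5.1 of Zuo [2017] concerns $n\ge3$ buyers and i.i.d. values on a finite support containing $0$. It states that if two of the three revenues agree, then all three agree. Yao [2017] had computed the revenues for two items with i.i.d. two-point values. Mikami [2026, Theorem 3.2] proves that $\mathrm{DRev}=\mathrm{SRev}$ is equivalent to $\mathrm{BRev}=\mathrm{SRev}$ for $n\ge2$ identical buyers with item-specific finite supports, provided two items have a positive non-top value. Our first result shows that identical buyers are essential to both statements.

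For independent values with densities, earlier work suggests that separate selling can always be improved. McAfee et al. [1989] improve it by mixed bundling for one buyer. Jehiel et al. [2007] do so in dominant strategies for symmetric buyers, under additional conditions. Kolesnikov et al. [2022] prove $\mathrm{BRev}>\mathrm{SRev}$ for identical buyers with positive smooth densities, and Yin [2026] proves $\mathrm{BRev}>\mathrm{DRev}>\mathrm{SRev}$ for values uniform on $[0,1]$. We know of no earlier competitive smooth instance with $\mathrm{DRev}=\mathrm{SRev}$. Our smooth instances use large values and two distributions that need ironing. Their Bayesian advantage is strict, but we do not claim that it is large.

The construction is motivated by the characterizations of Dobzinski and Sundararajan [2008] and Christodoulou et al. [2008]. Roughly, a deterministic truthful mechanism that always allocates two items between two players either treats the items independently or is an affine maximizer. We need a quantitative statement that covers lotteries and bounded domains, and we prove it directly. The finite example uses the flows of Cai et al. [2016]. We let them depend on the rivals' reports, as in Zuo [2017] and Liu et al. [2026].

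**Roadmap.** Section 2 fixes notation, and Section 3 gives the finite example. Section 4 classifies the market sizes for smooth instances, using the construction of Section 5. The lemmas are proved in Section 6.

## 2 Notations

Subscripts refer to buyers and superscripts to items. We write $c^+=\max(c,0)$.

### 2.1 Direct Auctions

An auction consists of measurable allocation probabilities $x_i^j(\boldsymbol v)\ge0$, with $\sum_ix_i^j\le1$, and payments $p_i(\boldsymbol v)\ge0$. Both are defined on the product of the supports. Buyer $i$ has utility $u_i=v_i\cdot x_i-p_i$.

In a *dominant-strategy* auction, truthful reporting is optimal and gives nonnegative utility for every report of the rivals. In a *Bayesian* auction, this is required only in expectation over the rivals' values. The suprema of expected revenue over the two classes are $\mathrm{DRev}$ and $\mathrm{BRev}$.

### 2.2 Smooth Distributions

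Two smooth distributions are close if their endpoints are close and their densities, rescaled to $[0,1]$, are close in $C^1$.

For a smooth $F$ with density $f$ on $[a,b]$, let $\varphi(v)=v-(1-F(v))/f(v)$. Let $\hat\varphi$ be the ironed virtual value, and put $\lambda(v)=\int_a^v(\varphi-\hat\varphi)f$. By Myerson [1981], $\hat\varphi$ is nondecreasing, $\lambda\ge0$ and $\lambda(a)=\lambda(b)=0$. Moreover, $\hat\varphi$ is constant on each component of $\{\lambda>0\}$, called an ironing interval. For nondecreasing $x$,

$$\mathbb E[(\hat\varphi-\varphi)x]=\int\lambda\,dx\ge0,\tag{1}$$

and this quantity is zero if $x$ is a function of $\hat\varphi$.

We use three standard consequences of the convex-hull definition of ironing.

- At an interior zero of $\lambda$ the hull is tangent, so $\hat\varphi=\varphi$ there. Hence $\hat\varphi$ is Lipschitz with the constant of $\varphi$. Also, if the least solution of $\hat\varphi(v)=c$ is interior, it satisfies $\varphi(v)=c$.
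- We have $\varphi(b)=b$, $\varphi'(b)=2$ and $\varphi(v)<v$ for $v<b$. So there is no ironing near $b$.
- The function $\hat\varphi$ is a max–min of averages of $\varphi$. After rescaling, it therefore varies continuously with $F$ in the uniform norm.

### 2.3 Separate Selling

Separate selling runs an optimal single-item auction for each item and earns $\mathrm{SRev}$. In a smooth instance, it gives item $j$ to the buyer with the highest $\hat\varphi_i^j$, provided this is nonnegative. Ties go to the smaller index. Such an instance is competitive exactly when $b_i^j>\hat\varphi_k^j(a_k^j)$ for all $i,k,j$, which is an open condition.

## 3 Virtual Values in a Finite Example

**Theorem 3.1.** *For all $n,m\ge2$ there is a competitive instance with $\mathrm{DRev}=\mathrm{SRev}<\mathrm{BRev}$ in which every support contains $0$ and has at most three points.*

We start from a *core instance* with two buyers and two items. Each buyer has a *weak* item, with value uniform on $\{5,8\}$, and a *strong* item, with value uniform on $\{6,9\}$. Item $i$ is the weak item of buyer $i$. We write types as $LL,HL,LH,HH$, listing the weak item first.

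Let $\mathcal S$ be the auction that gives each item to the highest positive bid, breaking ties by index. The winner pays the least value in her support with which she would have won. In the core instance, $\mathcal S$ earns $29/2$.

### 3.1 Dominant-Strategy Implementation

Fix the rival's report and a number $\zeta\in[0,3]$. Let $x^w$ and $x^s$ be the buyer's allocations of her weak and strong items. Then

$$\begin{gathered}
u(LL)\ge0,\qquad u(HL)\ge3x^w(LL),\qquad u(LH)\ge3x^s(LL),\\
u(HH)\ge\tfrac\zeta3\,[u(LH)+3x^w(LH)]+(1-\tfrac\zeta3)\,[u(HL)+3x^s(HL)].
\end{gathered}\tag{2}$$

Hence her expected payment is at most her expected virtual welfare, for these virtual values:

| type | $LL$ | $HL$ | $LH$ | $HH$ |
|---|---|---|---|---|
| weak item | $\zeta-1$ | $8$ | $5-\zeta$ | $8$ |
| strong item | $3-\zeta$ | $3+\zeta$ | $9$ | $9$ |

All inequalities in (2) are tight for $\mathcal S$. So $\mathcal S$ is optimal if it maximizes virtual welfare at every profile.

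Choose $\zeta=2,3,0,0$ when the rival reports $LL,HL,LH,HH$, respectively. If someone has a high value for an item, the highest bidder has the highest virtual value. If both values are low, there are four cases. We list the buyer for whom the item is weak first.

| types | $LL,LL$ | $LH,LL$ | $LL,HL$ | $LH,HL$ |
|---|---|---|---|---|
| virtual values | $1,1$ | $3,3$ | $2,5$ | $2,3$ |

The second buyer always attains the maximum, and she is the winner in $\mathcal S$. Thus the core instance has $\mathrm{DRev}=\mathrm{SRev}=29/2$.

### 3.2 Bayesian Implementation

Change the allocation of $\mathcal S$ in one case: a type $LH$ who faces a type $LL$ receives both items. The next table gives the interim allocations, the payments, and four times each type's utility from each report.

| report | $LL$ | $HL$ | $LH$ | $HH$ |
|---|---|---|---|---|
| allocation | $(0,\frac14)$ | $(\frac12,\frac12)$ | $(\frac14,1)$ | $(\frac12,1)$ |
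| payment | $3/2$ | $7$ | $19/2$ | $23/2$ |
| type $LL$ | $0$ | $-6$ | $-9$ | $-12$ |
| type $HL$ | $0$ | $0$ | $-6$ | $-6$ |
| type $LH$ | $3$ | $0$ | $3$ | $0$ |
| type $HH$ | $3$ | $6$ | $6$ | $6$ |

This is a Bayesian auction with revenue $59/4$.

### 3.3 All Market Sizes

*Proof of Theorem 3.1.* Replace each of the four core values by $0$, independently, with probability $1/1000$. Let all the other $nm-4$ values be uniform on $\{0,10\}$. Under $\mathcal S$, every buyer wins every item with positive probability.

To bound $\mathrm{DRev}$, condition on all non-core values and on which core values are zero. Use only the constraints among the remaining types. Each fixed value is then its own virtual value. A buyer with two nonzero core values uses (2). A buyer with exactly one uses Myerson's virtual values, which are $2,8$ for the weak item and $3,9$ for the strong item.

All constraints used are again tight for $\mathcal S$. We choose $\zeta$ as follows.

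- If a third buyer values a buyer's weak item at $10$, that buyer uses $\zeta=0$. Otherwise, if a third buyer values her strong item at $10$, she uses $\zeta=3$. A core item with no bid of $10$ then carries Myerson's virtual values.
- If neither core item has a bid of $10$ and no core value is zero, we follow Section 3.1.
- In the remaining case, at most one buyer has two nonzero core values. She uses $\zeta=1$ if her rival values her weak item at $0$, and $\zeta=2$ otherwise.

In each case the first table shows that $\mathcal S$ maximizes virtual welfare. Hence $\mathcal S$ earns $\mathrm{DRev}=\mathrm{SRev}$.

Next consider the event that neither core item has a bid of $10$. Given this event, $\mathcal S$ earns at most $29/2$ from the core items. On this event, sell them as follows instead. Buyer $1$ or $2$ takes part in the auction of Section 3.2 only if the other reports no zero core value. If she has a zero core value herself, she is assigned her best core report, or stays out if that is better.

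Each of the two buyers then faces a scaled copy of the interim menu above, so the auction is Bayesian. Its conditional revenue from the core items is at least $0.999^4\cdot59/4>29/2$. ∎

The example also marks a limit of Theorem 4.1 of Zuo [2017], which characterizes $\mathrm{BRev}=\mathrm{DRev}$ by agent-independent virtual values. Here an optimal dominant-strategy auction maximizes Myerson's virtual welfare, and yet $\mathrm{BRev}>\mathrm{DRev}$. That theorem therefore needs its requirement that the virtual values come from an optimal dual solution.

## 4 Characterization

**Theorem 4.1.** *Fix $n,m\ge2$ and consider the space of competitive smooth instances.*

1. *Every instance has $\mathrm{BRev}>\mathrm{SRev}$.*
2. *If $n=m=2$, the set where $\mathrm{DRev}=\mathrm{SRev}$ has nonempty interior.*
3. *Otherwise, that set is nowhere dense.*

The arguments compare a change in virtual welfare with the following gain from bundling.

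**Lemma 4.2 (Bundling Gain).** *Suppose that a buyer with two independent smooth values faces a truthful menu with utility function $u$. Then*

$$\mathbb E\,p=\mathbb E[\varphi^1x^1+\varphi^2x^2]+\Gamma(u)-u(a^1,a^2),$$

*where*

$$\Gamma(u)=\mathbb E\big[u(v^1,v^2)-u(v^1,a^2)-u(a^1,v^2)+u(a^1,a^2)\big].$$

Separate selling has $\Gamma=0$. The next three lemmas obtain a first-order gain in $\Gamma$ at a second-order cost, following the principle of McAfee et al. [1989].

**Lemma 4.3 (Bayesian Improvement).** *Every competitive smooth instance with $n,m\ge2$ has $\mathrm{BRev}>\mathrm{SRev}$.*

**Lemma 4.4 (Third Party).** *Consider a competitive smooth instance with $n,m\ge2$ in which $b_1^j,\dots,b_n^j$ are distinct for each $j$. If $n\ge3$, or if separate selling leaves some item unsold with positive probability, then $\mathrm{DRev}>\mathrm{SRev}$.*

**Lemma 4.5 (Entry Fee).** *Suppose that, in a smooth instance, some buyer $i$ satisfies $\hat\varphi_i^j(a_i^j)>\max\{0,\max_{k\ne i}\hat\varphi_k^j(a_k^j)\}$ for two items $j$. Then $\mathrm{DRev}>\mathrm{SRev}$.*

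*Proof of Theorem 4.1.* Part 1 is Lemma 4.3, and part 2 is Theorem 5.1 below.

For part 3, call an instance generic if, for each item, the upper endpoints are distinct and the numbers $0,\hat\varphi_1^j(a_1^j),\dots,\hat\varphi_n^j(a_n^j)$ are distinct. Generic instances form an open set, and small translations of the distributions show that this set is dense.

Take a generic instance. If $n\ge3$ or some item can go unsold, Lemma 4.4 applies. Otherwise $n=2$ and $m\ge3$, and each item has a buyer who satisfies the inequality of Lemma 4.5. Some buyer satisfies it for two items. In both cases $\mathrm{DRev}>\mathrm{SRev}$. ∎

## 5 The Two-Buyer, Two-Item Setting

**Theorem 5.1.** *For $n=m=2$ there is a nonempty open set of competitive smooth instances with $\mathrm{DRev}=\mathrm{SRev}$. In each of them, every optimal dominant-strategy auction allocates as separate selling does, almost everywhere.*

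### 5.1 The Instances

Buyer $j$ is the *entrant* for item $j$, and the other buyer is its *incumbent*. Write $v_1=(y,s)$ and $v_2=(t,z)$. The entrants' values are $y$ and $z$, and the incumbents' values are $t$ and $s$.

We use $f,F,\varphi$ for an entrant and $h,H,\psi,\hat\psi$ for an incumbent. The argument indicates the item, so $f(y)$ and $f(z)$ may be different functions. Put

$$\Delta^1=\varphi(y)-\hat\psi(t),\qquad\Delta^2=\varphi(z)-\hat\psi(s).$$

There are two parameters: a small $\varepsilon$, and a large $M$ chosen after it. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on neither. Constants in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$ but not on $M$.

*Entrants.* Let $\varphi$ be the piecewise linear function on $[-10,3]$ through

$$(-10,-11),\quad(-1,-2),\quad(2-\varepsilon^2,-1),\quad(2+\varepsilon^2,1),\quad(\tfrac52,2),\quad(3,3).$$

Round each corner smoothly within distance $\varepsilon^2/4$, keeping $\varphi'>0$. Define

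$$1-F(v)=\exp\Big(-\int_{-10}^v\frac{dw}{w-\varphi(w)}\Big).$$

We have $v-\varphi(v)=\Theta(1)$ on $[-10,2.6]$ and $v-\varphi(v)=3-v$ on $[2.6,3]$. Hence $F$ has a smooth density $f=\Theta(1)$, and its virtual value is $\varphi$. Below the median, $f\ge\frac12$ and $\varphi<-10$.

*Incumbents.* Fix a smooth positive density on $[0,1]$ that has median $\frac12$ and equals $8$ at $0$. Its virtual value averages $-\frac12$ over the lower half, so $\hat\psi(0)\le-\frac12$. Therefore $(\psi-\hat\psi)h\ge3$ at $0$. Rescale this distribution to $[0,\varepsilon]$. This leaves $(\psi-\hat\psi)h$ unchanged and gives $\hat\psi=O(\varepsilon)$.

Finally, add $M$ to all four values. For some constant $\sigma\in(0,\frac12)$, each item has the following properties.

- **(A)** The entrant has $\varphi'>0$ and $f=\Theta(1)$. The incumbent's support has length $\Theta(\varepsilon)$, and $h=\Theta(1/\varepsilon)$. The function $\hat\psi$ is $O(1)$-Lipschitz and exceeds $M/2$.
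- **(B)** The entrant's support contains an interval $W$, at distance $\Theta(1)$ from both ends, on which $\varphi'>1/(2\varepsilon^2)$. For every value of the incumbent, $\Delta<-\frac14$ at the left end of $W$ and $\Delta>\frac14$ at its right end.
- **(C)** We have $f\Delta<-4$ whenever the entrant's value is at most her median.
- **(D)** We have $(\psi-\hat\psi)h>2$ on the first $\sigma\varepsilon$ of the incumbent's support.

In (B), take for $W$ the interval of length $\varepsilon^2$ centered at $M+2$. By Section 2.2, these properties persist on an open neighborhood of the instance. They also imply that the instance is competitive. From now on we use only (A)–(D), which are symmetric under exchanging both the buyers and the items.

### 5.2 The Revenue Bound

Fix a dominant-strategy auction, and define

$$e^j=x_j^j-\mathbf 1[\Delta^j>0],\qquad w^j=1-x_1^j-x_2^j.$$

Thus $e^j$ is the entrant's deviation from separate selling, and $w^j$ is the probability of no sale. Put

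$$L=\mathbb E\big[|\Delta^1e^1|+|\Delta^2e^2|\big],\qquad U=\mathbb E[w^1+w^2].$$

Let $I_1=\mathbb E[(\hat\psi-\psi)(s)\,x_1^2]$, and define $I_2$ symmetrically. Both are nonnegative by (1). Let $\Gamma_i$ be the average of $\Gamma(u_i)$ over the rival's values.

The ironed virtual welfare of item $j$ falls short of its maximum by exactly $|\Delta^je^j|+\hat\psi w^j$. So Lemma 4.2 gives

$$\mathrm{Rev}\le\mathrm{SRev}-L-\tfrac M2U-I_1-I_2+\Gamma_1+\Gamma_2.\tag{3}$$

Let $\theta=\min(F,1-F)$. Call a function $\alpha$ on an incumbent's support *admissible* if it is $O(1/\varepsilon)$-Lipschitz and vanishes at both ends. Such a function is $O(1)$. Integrals with no stated variable are Lebesgue integrals over all four values.

**Lemma 5.2 (Boundary Terms).** *There is an admissible $\alpha$ such that*

$$\Gamma_1\le\tfrac14L+\tfrac12I_1+O_\varepsilon(U)+\int\theta'(y)h(t)\alpha(s)f(z)\,e^2.$$

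**Lemma 5.3 (Rigidity).** *For small $\varepsilon$ and every admissible $\alpha$,*

$$\Big|\int\theta'(y)h(t)\alpha(s)f(z)\,e^2\Big|\le O(\varepsilon)L+O_\varepsilon(U).$$

Lemma 5.3 is the main step. Its weight does not vanish where $\Delta^2=0$, so $L$ gives no pointwise control of the integrand. The bound comes from using both buyers' incentive constraints together.

*Proof of Theorem 5.1.* Insert both lemmas and their mirror images into (3):

$$\mathrm{Rev}\le\mathrm{SRev}-\big(\tfrac12-O(\varepsilon)\big)L-\big(\tfrac M2-O_\varepsilon(1)\big)U.$$

Choose $\varepsilon$ and then $M$ so that both coefficients are positive. Then $\mathrm{Rev}\le\mathrm{SRev}$, and equality forces $L=U=0$. Since $\Delta^j\ne0$ almost everywhere, equality forces the allocation of separate selling. ∎

## 6 Missing Proofs

### Proof of Lemma 4.2

By the envelope formula, $u$ is the integral of $x^j$ along every line in direction $j$. Hence

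$$\mathbb E[(v^1-\varphi^1)x^1]=\mathbb E[u(v^1,v^2)-u(a^1,v^2)],$$

and likewise for item $2$. Substitute both identities into $\mathbb E\,p=\mathbb E[v\cdot x-u]$. ∎

### Proof of Lemma 4.3

For $j=1,2$, competitiveness lets us choose a level $c^j$ with

$$\max\{0,\max_k\hat\varphi_k^j(a_k^j)\}<c^j<\min\{b_1^j,\max_{k\ne1}b_k^j\}.$$

Choose it different from all upper endpoints, all levels of ironing intervals, and all critical values of the $\varphi_k^j$. By Sard's theorem, these form a null set.

If $b_k^j>c^j$, then $\hat\varphi_k^j=c^j$ has a unique solution, and $\varphi_k^j$ is injective near it. Ironing intervals cannot accumulate there, because $\varphi_k^j$ agrees at the two ends of an interior ironing interval. Near this solution, therefore, $\hat\varphi_k^j=\varphi_k^j$ and the derivative is positive.

It follows that $Q^j(c)=\Pr[\max_{k\ne1}\hat\varphi_k^j<c]$ is $C^1$ with positive derivative near $c^j$. Buyer 1's interim allocation under separate selling is $q^j=Q^j\circ\varphi_1^j$ on some open interval $J^j$, where it has positive derivative.

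Take a nonzero smooth $\omega\ge0$ with compact support in $J^1\times J^2$. For small $\delta>0$, adding $\delta\omega$ to buyer 1's interim utility preserves convexity. On $J^1\times J^2$, replace her virtual values by the scores $(Q^j)^{-1}(q^j+\delta\,\partial_j\omega)$, and allocate by highest nonnegative score. Her interim allocation is then a subgradient of the new utility, so the corresponding payments make her truthful.

Every other buyer's interim allocation of an item is a nondecreasing function of her own ironed virtual value for that item. Myerson's payments make her truthful and collect her ironed virtual welfare.

The scores move by $O(\delta)$. So the winner changes with probability $O(\delta)$, and each change costs $O(\delta)$ in virtual welfare. By Lemma 4.2, revenue rises by $\delta\,\mathbb E\omega-O(\delta^2)>0$. ∎

### Proof of Lemma 4.4

We change only the sale of items $1$ and $2$. If $n=2$, let item $1$ be one that can go unsold. Number the buyers so that $b_1^2>b_2^2>b_k^2$ for $k\ge3$. The plan is to favor buyer 2 on item $2$ when neither buyer 1 nor buyer 2 wins item $1$.

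*Prices.* Let $P_i^j\in[a_i^j,b_i^j]$ be buyer $i$'s threshold under separate selling, given her rivals' values. Put $A_i=v_i^1-P_i^1$ and $B_i=v_i^2-P_i^2$. Define

$$\tau=\max\{0,\max_{k\ge3}\hat\varphi_k^1(v_k^1)\},\qquad\tau_0=\max_{i=1,2}\hat\varphi_i^1(a_i^1),$$

with $\tau=0$ if $n=2$. For $i=1,2$, let $r_i$ be the least value with $\hat\varphi_i^1\ge\tau$, or $b_i^1$ if there is none. Then $P_i^1\ge r_i$, with equality if $v_{3-i}^1<r_{3-i}$. If $\tau>\tau_0$, then $r_i>a_i^1$.

The event $\tau_0<\tau<b_1^1$ has positive probability. For $n=2$, this holds because $\tau_0<0$. For $n\ge3$, the function $\tau$ is continuous on a box, and competitiveness gives $\max\tau>\tau_0$, $\min\tau<b_1^1$ and $\tau_0<b_1^1$.

Write $b=b_2^2$. Take $\gamma>0$ so small that $b-\gamma>a_2^2$ and the following hold on $[b-\gamma,b]$: $\hat\varphi_2^2=\varphi_2^2$, its slope is at least $1$, and it exceeds $0$, $\hat\varphi_1^2(a_1^2)$ and every $b_k^2$ with $k\ge3$.

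Let $\rho(v)$ be the point of $[b-\gamma,b]$ at which $\varphi_2^2$ is nearest to $\hat\varphi_1^2(v)$. For $v<a_1^2$, put $\rho(v)=b-\gamma$. Then $\rho(v_1^2)=\max(b-\gamma,P_2^2)$. The function $\rho$ is nondecreasing and $C$-Lipschitz, with $C$ independent of $\gamma$. For small $\delta>0$, put

$$D=\rho(v_1^2)-\rho(v_1^2-\delta).$$

Then $0\le D\le C\delta$ and $\mathbb ED=O(\delta\gamma)$. If $D>0$, then $P_2^2=\rho(v_1^2)$ and $P_2^2-D\ge b-\gamma$.

*The auction.* Buyers 1 and 2 face the prices $P_i^j$ and buy the items that give strictly positive surplus, with two changes.

- On $E_1=\{\tau>\tau_0,\ v_2^1\le r_2+C\delta,\ v_2^2>b-\gamma\}$, buyer 1 must pay an entry fee $\delta$. She enters exactly when $A_1^++B_1^+>\delta$.
- On $E_2=\{\tau>\tau_0,\ v_1^1<r_1\}$, buyer 2 gets a discount $D$ if she buys item $2$ alone. She buys item $1$ exactly when $A_2>(B_2+D)^+-B_2^+$. She buys item $2$ when its surplus, including any discount, is positive.

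Each of the two chooses optimally from a menu determined by her rivals. Buyers $k\ge3$ receive item $2$ as before. If neither buyer 1 nor buyer 2 buys item $1$, it goes to the first $k\ge3$ with $\hat\varphi_k^1=\tau$, if there is one.

*Feasibility.* The only new purchase by buyer 1 or 2 is that of item $2$ alone by buyer 2, on $E_2$, when $B_2\le0<B_2+D$. In that case $v_2^2>\rho(v_1^2-\delta)\ge b-\gamma$. Hence no buyer $k\ge3$ wins item $2$, and $B_1\le\delta$. Also $A_2\le C\delta$ and $P_2^1=r_2$, so $E_1$ holds. Since $A_1<0$, buyer 1 does not enter.

*Truthfulness for $k\ge3$.* On $E_1$, the price $P_1^2$ is determined by $v_2^2$. When $D>0$, the price $P_2^2$ is determined by $v_1^2$. So the demand of buyers 1 and 2 for item $1$ depends on the other buyers only through $\tau$.

This demand is nonincreasing in $\tau$, because raising $\tau$ raises $P_i^1$ and can only switch $E_1$ and $E_2$ on. Given her rivals' values, buyer $k$'s allocation of item $1$ is thus a nondecreasing function of $\hat\varphi_k^1$ alone. Threshold payments make her truthful and collect her ironed virtual welfare.

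*The bundling gain.* The lowest types of buyers 1 and 2 still have zero utility. On $E_1$ we have $u_1=(A_1^++B_1^+-\delta)^+$. The mixed difference in $\Gamma(u_1)$ is then nonnegative, and it equals $\delta$ when $A_1,B_1\ge\delta$.

To bound the probability of this last event, fix $\tau_1<b_1^1$ with $\Pr[\tau_0<\tau<\tau_1]>0$. For small $\delta$, it suffices that $\tau_0<\tau<\tau_1$, $v_2^1<r_2$, $v_2^2>b-\gamma$, and both values of buyer 1 lie in fixed small neighborhoods of their upper endpoints. Here we use $b_1^2>b$. Thus $\mathbb E\Gamma(u_1)\ge c\delta\gamma$, with $c>0$ independent of $\gamma$ and $\delta$.

Buyer 2's utility is $A_2^++B_2^++R$, where $0\le R\le D\,\mathbf 1[v_2^2>b-\gamma]$. Hence $\mathbb E\Gamma(u_2)\ge-O(\delta\gamma^2)$. Fix $\gamma$ so small that the two gains sum to at least $c\delta\gamma/2$.

*Virtual welfare.* Discard null sets and the profiles at which two of the conditions

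$$A_1\in[0,\delta],\qquad B_1\in[0,\delta],\qquad v_2^1\in[r_2,r_2+C\delta]$$

hold. These profiles have probability $O(\delta^2)$. At the remaining profiles, the allocation can change in only two ways.

- Buyer $i\in\{1,2\}$ gives up item $1$. Then $P_i^1=r_i$ is interior and $v_i^1=r_i+O(\delta)$, so $\varphi_i^1(v_i^1)=\tau+O(\delta)$. The new holder, possibly the seller, contributes $\tau$.
- Buyer 1 gives up item $2$. Then $E_1$ holds, $0<B_1<\delta$, $A_1<0$ and $v_2^1<r_2$. It follows that $E_2$ holds and $v_2^2>\rho(v_1^2-\delta)=P_2^2-D$, so buyer 2 buys the item. The threshold $P_1^2$ is interior, so $\varphi_1^2(v_1^2)=\varphi_2^2(v_2^2)+O(\delta)$.

Each change has probability $O(\delta)$, so virtual welfare falls by $O(\delta^2)$ in total. By Lemma 4.2, revenue rises by at least $c\delta\gamma/2-O(\delta^2)>0$. ∎

### Proof of Lemma 4.5

Call the two items $1$ and $2$. With positive probability, every rival's ironed virtual value is below $\hat\varphi_i^j(a_i^j)$ for both $j$. On this event, buyer $i$ always buys both items for $a_i^1+a_i^2$.

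Offer her the pair for $a_i^1+a_i^2+\delta$ instead, and keep it if she declines. The rivals' allocations and payments do not change at any profile. She declines with probability $O(\delta^2)$, so revenue rises for small $\delta$. ∎

### Proof of Lemma 5.2

Fix $(t,z)$ and write $u(y,s)$ for buyer 1's utility. Let $y_0$ and $s_0$ be her lowest values. For every $y$,

$$u(y_0,s_0)\le u(y,s_0),\qquad u(y_0,s)=u(y,s)-\int_{y_0}^yx_1^1(y',s)\,dy'.$$

Average these relations over $y$ with density $2f$ below the median, and insert them into $\Gamma(u)$. Since $\theta'=f$ below the median and $\theta'=-f$ above it, we obtain

$$\Gamma(u)\le-\iint\theta'(y)(1-H(s))\,x_1^2\,ds\,dy+\mathbb E_s\int(1-2F(y))^+x_1^1\,dy.$$

Below the median, (C) gives $x_1^1=|e^1|$ and $1\le f|\Delta^1|/4$. So the last term averages to at most $L/4$ over $(t,z)$.

Next, put

$$\beta(s)=(s-s_0)\Big[\Big(1-\frac{s-s_0}{\sigma\varepsilon}\Big)^+\Big]^2,\qquad\alpha=1-H-\beta'.$$

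Then $\alpha$ is admissible. By (D), $0\le\beta\le\lambda/2$, where $\lambda$ belongs to the distribution of $s$. Since $x_1^2$ is nondecreasing in $s$, we have $-\int\beta'x_1^2\,ds=\int\beta\,dx_1^2\ge0$. By $|\theta'|=f$ and (1), the $\beta'$ part of the first term averages to at most $I_1/2$.

What remains is $-\int\theta'(y)h(t)\alpha(s)f(z)\,x_1^2$. Substitute $x_1^2=\mathbf 1[\Delta^2\le0]-e^2-w^2$. The indicator does not depend on $y$ and $\int\theta'\,dy=0$, so it contributes nothing. The term with $w^2$ is $O_\varepsilon(U)$. ∎

### Proof of Lemma 5.3

Write $X\approx Y$ if $|X-Y|\le O(\varepsilon)L+O_\varepsilon(U)$. The joint density is $\Theta(\varepsilon^{-2})$. Therefore

$$|k|\le O(1/\varepsilon)\,|\Delta^j|\ \text{ almost everywhere}\quad\Longrightarrow\quad\int k\,e^j\approx0.\tag{4}$$

By (B), this covers every $k=O(1/\varepsilon)$ that vanishes when the entrant's value for item $j$ lies in $W$.

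*Incentive identities.* Let $\chi(y)$ and $\xi(s)$ be Lipschitz and vanish at both ends. For fixed $(t,z)$, the envelope formula gives

$$\iint\chi'\xi\,x_1^2\,dy\,ds=-\iint\chi'\xi'\,u_1\,dy\,ds=\iint\chi\xi'\,x_1^1\,dy\,ds.$$

Subtract the same identity for separate selling. For any finite sum $T$ of products $\chi(y)\xi(s)k(t,z)$ with bounded $k$, we get $\int T_y(e^2+w^2)=-\int T_se^1$, where subscripts on $T$ denote partial derivatives. All derivatives used below are $O_\varepsilon(1)$, so

$$\int T_y\,e^2\approx-\int T_s\,e^1.\tag{5}$$

If instead the factors in $z$ and $t$ are Lipschitz and vanish at both ends, buyer 2's incentives give

$$\int T_z\,e^1\approx-\int T_t\,e^2.\tag{6}$$

*The tie curves.* For each item, define $g$ by $\varphi\circ g=\hat\psi$. By (B), it takes values in $W$. Let $\pi$ be the nearest-point projection onto $W$, and put $\Omega=\theta/(\theta\circ\pi)$. The function $\Omega$ is $O(1)$-Lipschitz, equals $1$ on $W$, and vanishes at both ends of the support. For item $2$, and likewise for item $1$,

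$$\begin{aligned}
g'&=O(\varepsilon^2),&|\pi(z)-g(s)|&\le O(\varepsilon^2)|\Delta^2|,\\
(f\circ g)'&=O(1),&|f(z)-f(g(s))\Omega(z)|&\le O(1)|\Delta^2|.
\end{aligned}\tag{7}$$

The first line follows from (A) and (B). For the second, note that on $W$ we have $f=(1-F)/(z-\varphi)$, with numerator and denominator both $\Theta(1)$. So $|f(z)-f(z')|\le O(1)|\varphi(z)-\varphi(z')|$ on $W$. Outside $W$, we have $|\Delta^2|>\frac14$.

*Step 1: reduction to a standard form.* For admissible $\alpha$ and measurable $k=O(1/\varepsilon)$, define

$$\begin{aligned}
\mathcal A(\alpha,k)&=\int\Omega'(y)\Omega(z)\alpha(s)k(t)\,e^2,\\
\mathcal B(\alpha,k)&=\int\Omega'(z)\Omega(y)\alpha(t)k(s)\,e^1.
\end{aligned}$$

Put

$$R(y,t)=\theta(y)-\theta(g(t))\Omega(y)=\Omega(y)\big[\theta(\pi(y))-\theta(g(t))\big].$$

By (7), $|R|\le O(\varepsilon^2)|\Delta^1|$. So (5) and (4) give

$$\int R_y\,h(t)\alpha(s)f(z)\,e^2\approx-\int R\,h(t)\alpha'(s)f(z)\,e^1\approx0.$$

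In the integral of the lemma, we may thus replace $\theta'(y)$ by $\theta(g(t))\Omega'(y)$. By (7) and (4), we may then replace $f(z)$ by $f(g(s))\Omega(z)$. The result is

$$\mathcal A\big(\alpha\cdot(f\circ g),\ (\theta\circ g)\cdot h\big),$$

whose first argument is admissible. It now suffices to prove $\mathcal A(\alpha,k)\approx0$ for all $\alpha$ and $k$ as above.

*Step 2: only the integral of $k$ matters.* Suppose that $\int k\,dt=0$. Then $k=K'$ for a function $K=O(1)$ that vanishes at both ends. By (6),

$$\mathcal A(\alpha,k)\approx-\int\Omega'(y)\Omega'(z)\alpha(s)K(t)\,e^1\approx0,$$

because $\Omega'(y)=0$ on $W$.

Let $\kappa$ be the symmetric triangular probability density on the relevant incumbent's support. Then $\varepsilon\kappa$ is admissible. By linearity and symmetry, for general $k$,

$$\mathcal A(\alpha,k)\approx\Big(\int k\,dt\Big)\mathcal A(\alpha,\kappa),\qquad\mathcal B(\alpha,k)\approx\Big(\int k\,ds\Big)\mathcal B(\alpha,\kappa).\tag{8}$$

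*Step 3: passing to the other buyer.* Let

$$T=\Omega(y)\,\kappa(t)\,\alpha(s)\,\big(\pi(z)-g(s)\big)\,\Omega(z).$$

This is a difference of two products of one-variable Lipschitz functions, each vanishing at both ends. Apply (5) to $T_z$ and (6) to $T_s$:

$$\int T_{zy}\,e^2\approx-\int T_{zs}\,e^1\approx\int T_{st}\,e^2.$$

The function $T_{zy}-\Omega'(y)\Omega(z)\alpha(s)\kappa(t)$ is $O(1/\varepsilon)$ and vanishes for $z\in W$. So the left side is $\approx\mathcal A(\alpha,\kappa)$. On the right,

$$T_{st}=\Omega(y)\Omega(z)\kappa'(t)\big[\alpha'(s)(\pi(z)-g(s))-\alpha(s)g'(s)\big].$$

The first term has size $O(\varepsilon^{-2}\cdot\varepsilon^{-1}\cdot\varepsilon^2)|\Delta^2|$, so (4) removes it. By (6), the second term contributes $\approx\mathcal B(\varepsilon\kappa,\alpha g'/\varepsilon)$. Now (8) yields

$$\mathcal A(\alpha,\kappa)\approx c_\alpha\,\mathcal B(\varepsilon\kappa,\kappa),\qquad c_\alpha=\frac1\varepsilon\int\alpha g'\,ds=O(\varepsilon^2).\tag{9}$$

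*Step 4: combining the two directions.* Put $\mathcal A_0=\mathcal A(\varepsilon\kappa,\kappa)$ and $\mathcal B_0=\mathcal B(\varepsilon\kappa,\kappa)$. Relation (9) with $\alpha=\varepsilon\kappa$, together with its mirror image, gives

$$|\mathcal A_0|+|\mathcal B_0|\le O(\varepsilon^2)\big(|\mathcal A_0|+|\mathcal B_0|\big)+O(\varepsilon)L+O_\varepsilon(U).$$

For small $\varepsilon$, this implies $\mathcal B_0\approx0$. Then (9) and (8) give $\mathcal A(\alpha,k)\approx0$, as required. ∎

## 7 Future Work

Ironing enters our construction only through (D), which removes a boundary term in Lemma 5.2. We do not know whether Theorem 5.1 can hold with four regular distributions. We also leave open the largest possible ratio $\mathrm{BRev}/\mathrm{SRev}$ among instances with $\mathrm{DRev}=\mathrm{SRev}$.
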